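\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Bd}{\textsc{Bounded}}
\newcommand{\inapp}{\noindent The proof is in the Appendix.\medskip}

\title{Boundedness of the Pure Price of Anarchy is Undecidable\\ for Congestion Games with Latency Cost $x2^x$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the resources, strategies and latency costs of an unsplittable congestion game, and let the number of players grow. With polynomial latencies the price of anarchy ($PoA$) of pure Nash equilibria stays bounded. Kannan, Busch and Spirakis showed that with superpolynomial latencies it need not. We ask whether one can tell, for a given game, which of the two happens.

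We prove that no algorithm can. The problem is $\Sigma^0_2$-complete even if all players have weight one, all choose from the same family of resource sets, and every resource has latency $x2^x$. The $PoA$ of such a game can also be unbounded and yet grow as slowly as any prescribed computable, non-decreasing, unbounded function.

More generally, suppose that the common latency is a polynomial in $x$ and $\theta^x$ that has non-negative integer coefficients and involves $\theta^x$, where $\theta\ge2$ is an integer. For games with integer weights, boundedness is decidable if and only if the latency has the form $\sigma x+P(\theta^x)$. When also $\sigma=0$, the $PoA$ of every game is either bounded or exponential along an arithmetic progression.
\end{abstract}

\section{Introduction}

In an unsplittable congestion game each player selects a set of resources from a given family and places its whole weight on each of them. The latency of a resource increases with the total weight on it, and a player pays the sum of the latencies of its resources. The price of anarchy compares the total cost of the worst pure Nash equilibrium with the least total cost that a coordinator could achieve.

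The resources of such a system, whether links or machines, usually change much more slowly than the number of its users. It is therefore natural to keep everything else fixed and add players. Kannan, Busch and Spirakis \cite{KBS} call the $PoA$ of a game \emph{bounded} if it does not grow without limit in this process, and they construct games with superpolynomial latencies in which it is unbounded. The latency alone does not settle the matter, since the same latency on identical parallel links causes no loss. This leaves the question that the owner of a particular system would ask: \emph{given the game, is its price of anarchy bounded?} For each number of players the $PoA$ is a computable rational number. We show that the question is nevertheless undecidable for some very simple latencies, and decidable for others that look almost the same.

Congestion games are due to Rosenthal \cite{Ros}, and the price of anarchy to Koutsoupias and Papadimitriou \cite{KP}. For polynomial latencies with non-negative coefficients the $PoA$ is bounded in terms of the degree \cite{Aland,AAE,CK}, so our question always has the answer yes. Smoothness \cite{Rou} and linear programming \cite{CPM} determine the worst $PoA$ over a class of games, rather than that of one game. A fixed game under growing demand has been studied in the nonatomic model \cite{CCMS,CCS,WMCX}, where the $PoA$ tends to one under regular variation assumptions and can fail to do so without them. Wu, M\"ohring, Ren and Xu \cite{WMRX} prove convergence to one for atomic games with polynomial latencies and bounded weights, and Feldman et al.\ \cite{Feld} treat vanishing weights. Equilibrium problems are known to be undecidable for games of infinite duration on graphs \cite{UW}. We know of no earlier undecidability result for the price of anarchy of one-shot congestion games.

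\section{Contributions: Deciding $PoA$ Boundedness}

Throughout, $\N=\{0,1,2,\dots\}$ and all equilibria are pure.

\begin{definition}
An \emph{exponential polynomial} is a finite sum $l(x)=\sum_\theta p_\theta(x)\theta^x$. The \emph{bases} $\theta$ are distinct positive integers, each $p_\theta$ is a non-zero polynomial with coefficients in $\N$, and the largest base, denoted $\lambda$, is at least $2$.
\end{definition}

These functions belong to the class $\mathcal L_1$ of \cite{KBS}. A \emph{template} $G$ specifies all of a game except the number of players of each type (see Section~\ref{sec:model}). Weights are positive integers, and resource $r$ has latency $\mu_r l(x)$ for a positive integer coefficient $\mu_r$. A template is \emph{symmetric} if it has a single type, of weight one. We write $PoA_G(N)$ for the worst price of anarchy with $N$ players.

\begin{definition}
For a fixed latency $l$, the problem $\Bd(l)$ is to decide, given a template $G$, whether $\sup_N PoA_G(N)<\infty$.
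\end{definition}

We distinguish three classes of exponential polynomials. In the last two, $\theta\ge2$ is an integer and $P$ is a non-constant polynomial with coefficients in $\N$.
\begin{itemize}
\item $\E_1$ consists of those with $\deg p_1\ge2$, or with $\deg p_\theta\ge1$ for some base $\theta\ge2$. Examples are $x2^x$ and $2^x+x^2$.
\item $\E_2$ consists of the functions $\sigma x+P(\theta^x)$ with $\sigma\ge1$, such as $2^x+x$.
\item $\E_3$ consists of the functions $P(\theta^x)$, such as $3^x$ and $4^x+2^x$.
\end{itemize}
An exponential polynomial whose bases are all powers of one integer lies in exactly one of these classes. For such latencies the following result is therefore a complete classification.

\begin{result}\label{res:dec}
For every $l\in\E_1$, the problem $\Bd(l)$ is $\Sigma^0_2$-complete, and in particular undecidable. This holds for symmetric templates with all coefficients equal to one. It also holds for symmetric templates on one fixed set of resources and strategies, with only the coefficients as input. For every $l\in\E_2\cup\E_3$, the problem $\Bd(l)$ is decidable.
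\end{result}

Thus for $l\in\E_1$ even an oracle for the halting problem would not decide boundedness. The three classes also differ in how an unbounded $PoA$ can grow.

\begin{result}\label{res:rate}
The growth of the $PoA$ with the number of players satisfies the following.
\begin{enumerate}
\item Let $l\in\E_1$. For every computable, non-decreasing, unbounded $\varphi:\N\to\N\setminus\{0\}$, some symmetric template has $PoA_G(N)$ unbounded and $O(\varphi(N))$.
\item Let $l\in\E_2$. Some symmetric template has $PoA_G(N)$ unbounded and $O(N)$.
\item Let $l\in\E_3$. For every template there are a modulus $D$ and rationals $\rho_0,\dots,\rho_{D-1}\ge0$ such that $PoA_G(N)=\Theta(\lambda^{\rho_iN})$ for $N\equiv i\pmod D$.
\end{enumerate}
\end{result}

The main step is a simulation theorem (Theorem~\ref{thm:sim}). It turns a system of inequalities between values of $l$ into a symmetric game whose inefficient equilibria correspond to solutions of the system. A symmetric game has an equilibrium whether or not the system has a solution, so we must show that \emph{every} equilibrium that does not encode a solution is nearly optimal. We arrange that all inefficiency comes from one wasteful strategy. Whenever many players use it, the other players force a tie or a gain in the leading terms of certain deviations from it. Those deviations then test the inequalities through the lower-order terms.

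The arithmetic rests on Matiyasevich's theorem \cite{Mat} for the negative results and on Semenov's theorem \cite{Sem} for the positive ones. To extract multiplication from $x\theta^x$ we first define divisibility. Passing from divisibility to squaring is an idea of J.~Robinson \cite{Rob}, with existential versions due to Kosovskii \cite{Kos} and Denef \cite{Den}.

\medskip
\noindent{\it Remark}: Decidability is not governed by the rate of growth. In the increasing list $2^x$, $x2^x$, $3^x$, $x3^x$, decidable and undecidable cases alternate.

\section{Game Formulation}\label{sec:model}

Fix a latency function $l$. A \emph{template} $G$ consists of:
\begin{itemize}
\item a finite set $R$ of resources, each with a positive integer coefficient $\mu_r$;
\item a finite non-empty set of types, where type $\tau$ has a positive integer weight $w_\tau$ and a non-empty family $\mathcal S_\tau$ of non-empty subsets of $R$, its strategies.
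\end{itemize}
A \emph{population} gives the number of players of each type, and a \emph{state} $S$ assigns a strategy to each player. The \emph{congestion} $C_r$ is the total weight of the players using $r$. A player with strategy $s$ pays $\sum_{r\in s}\mu_rl(C_r)$, and the \emph{social cost} is
\[
SC(S)=\sum_{r\in R}\mu_rC_r\,l(C_r).
\]
A state is an \emph{equilibrium} if no player can strictly lower its cost by changing its own strategy. For $N\ge1$ let
\[
PoA_G(N)=\max\frac{SC(S)}{SC(S')},
\]
where $S$ is an equilibrium and $S'$ is any state of the same population, and the population is any one with $N$ players. Populations of a single type have equilibria \cite{Ros}, so the maximum exists. A symmetric template has just one population of each size.

Replacing each resource $r$ by $\mu_r$ copies that are always used together changes no cost. All coefficients can therefore be made equal to one.

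\section{Preliminaries}

Let $l$ be an exponential polynomial. It is strictly increasing on $\N$, and $l(x)=\Theta(x^d\lambda^x)$ for $x\ge1$, where $d=\deg p_\lambda$. Since $l(x+1)/l(x)\to\lambda$, we can fix an integer $\alpha_0\ge1$ with
\begin{equation}\label{eq:ratio}
0.99\lambda\le\frac{l(x+1)}{l(x)}\le1.01\lambda\qquad\text{for all }x\ge\alpha_0 .
\end{equation}

Write $X(S)=\max_rC_r$. Let $\Delta_G(N)$ be the maximum of $X(S)-X(S')$ over the pairs $(S,S')$ in the definition of $PoA_G(N)$.

\begin{lemma}\label{lem:gap}
$PoA_G(N)=\Theta(\lambda^{\Delta_G(N)})$, with constants depending only on $G$ and $l$.
\end{lemma}
\inapp

A \emph{system} in the unknowns $\alpha\in\N$ and $z\in\N^v$ is a finite set of inequalities
\[
\sum_i\kappa_i\,l\big(\alpha+L_i(z)\big)\ge0 ,
\]
where the $\kappa_i$ are non-zero integers and the $L_i$ are affine forms with coefficients in $\N$. The common offset $\alpha$ appears because the players who will test the inequalities themselves add to the congestion. For $I\subseteq\{1,\dots,v\}$ write $z(I)=\sum_{i\in I}z_i$.

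\begin{lemma}\label{lem:normal}
From a system one can compute another, in $\alpha$ and a longer vector $z\in\N^v$, of the form
\begin{equation}\label{eq:normal}
\sum_{r\in A}\mu_r\,l\big(\alpha+z(I_r)\big)\ \le\ \sum_{r\in B_j}\mu_r\,l\big(\alpha+z(I_r)\big),\qquad j=1,\dots,J.
\end{equation}
Here $J,v\ge1$, the index sets $A,B_1,\dots,B_J$ are disjoint, and the $\mu_r$ are positive integers. For $\alpha\ge\alpha_0$, the solutions of the first system are exactly the restrictions of the solutions of \eqref{eq:normal}. The sets $A$, $B_j$ and $I_r$ do not depend on the absolute values of the $\kappa_i$.
\end{lemma}
\inapp

Call a relation in $\alpha$ and some of the $z_i$ \emph{expressible} if it is the projection of the solution set of a system. Expressible relations are closed under conjunction and under existential quantification of the $z_i$. They include all linear equations and inequalities in $z$ with integer coefficients, because $L(z)\le L'(z)$ is equivalent to $l(\alpha+L(z))\le l(\alpha+L'(z))$.

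\begin{lemma}\label{lem:shift}
Let $\theta$ be a base of $l$ and let $0\le j\le\deg p_\theta$. Then $x^j\theta^x$ is a rational linear combination of $l(x),l(x+1),\dots$. Hence these functions, evaluated at arguments $\alpha+L(z)$, may be used in systems.
\end{lemma}

\begin{lemma}\label{lem:re}
If $l\in\E_1$, then every recursively enumerable relation in $(\alpha,z)$ is expressible.
\end{lemma}
\noindent Both proofs are in the Appendix.

\section{Price of Anarchy Lower Bounds}\label{sec:lower}

We now build a symmetric template $G$ from a system \eqref{eq:normal}. In this section and the next, $l$ is any exponential polynomial. Put
\[
c=2\lambda-1,\qquad q=12c,\qquad n=4q^2,\qquad \Lambda=2n+c,\qquad \gamma=\frac{c-1}{\Lambda}\in(0,1).
\]

\paragraph{Auxiliary resources.}
Each index $r$ in $A$ or in $B=B_1\cup\dots\cup B_J$ is a resource with coefficient $\mu_r$. For $1\le i\le v$ and $h\in\mathbb Z/4\mathbb Z$ there is a resource $e_{i,h}$ with coefficient $1$, called a \emph{tag}. The \emph{card} $K_{i,h}$ is the set $\{e_{i,h},e_{i,h+1}\}$, except that $K_{i,0}$ also contains every $r\in A\cup B$ with $i\in I_r$. Let $m$ be the sum of the coefficients of all auxiliary resources, and let $M=m(2\lambda)^{q+1}$.

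\paragraph{Main resources.}
There are two disjoint sets $\Omega_0,\Omega_1$ of $n$ resources each, called \emph{units}, and one further resource $a$. Fix $b\in\Omega_0$ and $T\subset\Omega_1$ with $|T|=q-1$. The units outside $T\cup\{b\}$ are \emph{ordinary}. The coefficients are
\[
9M\ \text{ on $a$ and $b$},\qquad 8M\ \text{ on }\Omega_0\setminus\{b\},\qquad 10M\ \text{ on }\Omega_1 .
\]
Give each unit \emph{size} $1$ and give $a$ size $c$. The size of a set is the sum of the sizes of its elements.

\paragraph{Strategies.}
A strategy is the union of a set of main resources, its \emph{core}, and a set of auxiliary resources. The \emph{regular cores of group $0$} are the subsets of $\Omega_0\cup\{a\}$ of size $q$. The \emph{regular cores of group $1$} are the subsets of $\Omega_1$ of size $q$. There are two other cores,
\[
V=T\cup\{b\}\qquad\text{and}\qquad W=T\cup\{a\}.
\]
The wasteful core $W$ has size $q+c-1$, and every other core has size $q$. The auxiliary part of a strategy is given by the following table.
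\begin{center}
\begin{tabular}{l|l}
core & auxiliary part\\ \hline
contains neither $a$ nor $b$ & empty\\
contains $a$ but not $b$ (this includes $W$) & $A$\\
is regular and contains $b$ but not $a$ & $B$\\
is $V$ & any one of $B_1,\dots,B_J$\\
contains both $a$ and $b$ & any one card
\end{tabular}
\end{center}

In a given state, let $k$ and $k'$ be the numbers of players with cores $W$ and $V$. Let $\alpha$ be the number using $a$ but not $b$, let $\beta$ be the number using $b$ but not $a$, and let $z_i$ be the number holding the card $K_{i,0}$. Then $k\le\alpha$, and
\begin{equation}\label{eq:loads}
C_a-C_b=\alpha-\beta,\qquad C_r=\alpha+z(I_r)\ \ (r\in A),\qquad C_r\le\beta+z(I_r)\ \ (r\in B).
\end{equation}
The last inequality is an equality when $k'=0$. Every user of a tag or of a resource in $A$ uses $a$, and every user of a resource in $B$ uses $b$. So the maximum congestion is attained at a main resource. Adding up the sizes of the $N$ cores gives
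\begin{equation}\label{eq:count}
c\,C_a+\sum_{u\in\Omega_0\cup\Omega_1}C_u=qN+(c-1)k .
\end{equation}

\begin{lemma}\label{lem:opt}
Every state $S$ with $N$ players has $X(S)\ge qN/\Lambda+\gamma k$. Some state $S'$ with $N$ players has $X(S')\le qN/\Lambda+q$.
\end{lemma}

\begin{lemma}\label{lem:complete}
If \eqref{eq:normal} has a solution $(\alpha,z)$ in which $\alpha$ is a positive multiple of $q$, then for some $N$ there is an equilibrium with $k=\alpha$.
\end{lemma}
\noindent Both proofs are in the Appendix.

\section{Price of Anarchy Upper Bounds}

We next show that solutions are the only source of inefficiency in $G$. In the three lemmas below, $S$ is an arbitrary equilibrium with $N\ge\Lambda(\alpha_0+2)$ players, and $X=X(S)$. Lemma~\ref{lem:opt} gives $X\ge\alpha_0+2q$.

\begin{lemma}\label{lem:balance}
Every main resource has congestion at least $X-q$. Consequently $X\le qN/\Lambda+\gamma k+q$.
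\end{lemma}

\begin{lemma}\label{lem:force}
If $k>q$, then $C_a\ge C_b+1$.
\end{lemma}

\begin{lemma}\label{lem:sound}
If $k>q$, then the numbers $(\alpha,z)$ of the state $S$ solve \eqref{eq:normal}.
\end{lemma}
\noindent The proofs are in the Appendix. Combining the two sections gives the simulation theorem.

\begin{theorem}\label{thm:sim}
Let $l$ be an exponential polynomial. From any system one can compute a symmetric template $G$ that has the following properties for some constant $C$.
\begin{enumerate}
\item[(a)] If $(\alpha,z)$ is a solution with $\alpha\ge\alpha_0$ and $q\mid\alpha$, then $\Delta_G(N)\ge\gamma\alpha-q$ for some $N$.
\item[(b)] If $\Delta_G(N)>C$, then there is a solution $(\alpha,z)$, with all entries at most $N$, such that $\Delta_G(N)\le\gamma\alpha+q$.
\end{enumerate}
The resources and strategies of $G$ do not depend on the absolute values of the coefficients $\kappa_i$ of the system.
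\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal} and then the construction of Section~\ref{sec:lower}. Part (a) follows from Lemmas~\ref{lem:opt} and~\ref{lem:complete}.

For (b), take $C=\Lambda(\alpha_0+2)$. Since $\Delta_G(N)\le N$, we have $N>C$. Choose an equilibrium attaining $\Delta_G(N)$. Lemmas~\ref{lem:opt} and~\ref{lem:balance} give $\Delta_G(N)\le\gamma k+q$. Hence $\alpha\ge k>C-q\ge\max(q,\alpha_0)$. By Lemmas~\ref{lem:sound} and~\ref{lem:normal}, $(\alpha,z)$ restricts to a solution of the given system. Its entries count players, so they are at most $N$.
\end{proof}

\section{$PoA$ Boundedness: Functional Characterizations}

We treat the three classes in turn. Theorems~\ref{thm:E1}--\ref{thm:E3} together prove Results~\ref{res:dec} and~\ref{res:rate}.

\begin{theorem}\label{thm:E1}
Let $l\in\E_1$.
\begin{enumerate}
\item[(a)] $\Bd(l)$ is $\Sigma^0_2$-complete, under either of the restrictions in Result~\ref{res:dec}.
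\item[(b)] For every computable, non-decreasing, unbounded $\varphi:\N\to\N\setminus\{0\}$, some symmetric template has $PoA_G(N)$ unbounded and $O(\varphi(N))$.
\item[(c)] No total computable function of $G$ bounds $\sup_NPoA_G(N)$ on all symmetric templates for which this supremum is finite.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Boundedness says that there is an integer $C$ with $PoA_G(N)\le C$ for all $N$. The inner condition is decidable, so the problem is in $\Sigma^0_2$.

Let $\mathcal W_e$ be the $e$-th recursively enumerable set. The set of $e$ for which $\mathcal W_e$ is finite is $\Sigma^0_2$-complete \cite{Soa}. By Lemma~\ref{lem:re}, one fixed system expresses the relation
\[
q\mid\alpha\quad\text{and}\quad\alpha/q\in\mathcal W_{z_1}.
\]
Given $e$, add the equation $\lambda^{\alpha+z_1}=\lambda^e\cdot\lambda^\alpha$, which says that $z_1=e$. We write it out by Lemma~\ref{lem:shift}, treating $\lambda^e$ as a coefficient and without collecting terms. Only the absolute values of the coefficients of the resulting system depend on $e$. So the templates $G_e$ given by Theorem~\ref{thm:sim} all have the same resources and strategies.

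If $\mathcal W_e$ is finite, then $\alpha$ is bounded over all solutions, and $\Delta_{G_e}$ is bounded by Theorem~\ref{thm:sim}(b). If $\mathcal W_e$ is infinite, then $\Delta_{G_e}$ is unbounded by Theorem~\ref{thm:sim}(a). By Lemma~\ref{lem:gap}, the $PoA$ of $G_e$ is bounded exactly when $\mathcal W_e$ is finite. Copying resources gives the version with all coefficients equal to one.

(b) The relation $\varphi(z_1)\ge\lambda^\alpha$ is decidable, hence expressible. Let $G$ be the template of a system expressing it. Every $\alpha$ extends to a solution, so $\Delta_G$ is unbounded. If $\Delta_G(N)>C$, then Theorem~\ref{thm:sim}(b) gives a solution with $z_1\le N$ and
\[
\lambda^{\Delta_G(N)}\le\lambda^{q}\lambda^{\alpha}\le\lambda^q\varphi(z_1)\le\lambda^q\varphi(N).
\]
Now apply Lemma~\ref{lem:gap}.

(c) If $F$ were such a function, boundedness of a symmetric template would be equivalent to the $\Pi^0_1$ statement that $PoA_G(N)\le F(G)$ for all $N$. This contradicts (a).
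\end{proof}

As an illustration, express the relation ``$\alpha=qp$, where $p$ and $p+2$ are prime''. This gives a symmetric game with latency $x2^x$ whose $PoA$ is unbounded if and only if there are infinitely many twin primes.

\begin{theorem}\label{thm:E2}
If $l\in\E_2\cup\E_3$, then $\Bd(l)$ is decidable. If $l\in\E_2$, then some symmetric template has $PoA_G(N)$ unbounded and $O(N)$.
\end{theorem}

\begin{proof}
Describe a state by the numbers $x_{\tau,s}$ of players of type $\tau$ that use strategy $s$. The population and the congestions are linear forms in these numbers. The state is an equilibrium if and only if, for all $\tau$ and all $s,s'\in\mathcal S_\tau$,
\begin{equation}\label{eq:nash}
x_{\tau,s}=0\qquad\text{or}\qquad\sum_{r\in s\setminus s'}\mu_rl(C_r)\le\sum_{r\in s'\setminus s}\mu_rl(C_r+w_\tau).
\end{equation}
For $l(x)=\sigma x+P(\theta^x)$ this is a first-order formula over the structure $(\N,+,x\mapsto\theta^x)$. From $G$ we can therefore compute a formula defining the graph of $\Delta_G$, and a sentence saying that $\Delta_G$ is bounded. Semenov proved that the first-order theory of this structure is decidable for every integer $\theta\ge2$ (\cite{Sem}; see also \cite{Poi}). By Lemma~\ref{lem:gap}, this decides $\Bd(l)$.

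If $\sigma\ge1$, then Lemma~\ref{lem:shift} makes both $x$ and $\lambda^x$ available. So $z_1=\lambda^\alpha$ is expressed by $(\alpha+z_1)-\alpha=\lambda^\alpha$. The argument for Theorem~\ref{thm:E1}(b) gives a template whose $PoA$ is unbounded and $O(N)$.
\end{proof}

\begin{theorem}\label{thm:E3}
Let $l\in\E_3$. For every template $G$ there are $D\ge1$ and rationals $\rho_0,\dots,\rho_{D-1}\ge0$ such that $PoA_G(N)=\Theta(\lambda^{\rho_iN})$ for $N\equiv i\pmod D$.
\end{theorem}

\begin{proof}
Each inequality in \eqref{eq:nash} now has the form $\sum_i\kappa_i\theta^{u_i}\ge0$, with integers $\kappa_i$ and exponents $u_i$ that are affine in the $x_{\tau,s}$. Such a condition is definable in $(\N,+)$. This follows by a standard induction on the number of terms (compare \cite[Theorem 10]{Kar}), which we recall.

Discard zero coefficients. With at most one term the claim is clear. Otherwise split into cases according to the order of the exponents, say $u_1\ge u_2\ge\cdots$, and choose $j_0$ with $\theta^{j_0}>\sum_i|\kappa_i|$. If $u_1\ge u_2+j_0$, then the sum has the sign of $\kappa_1$. If $u_1=u_2+j$ with $0\le j<j_0$, then the first two terms merge into $(\kappa_1\theta^j+\kappa_2)\theta^{u_2}$, and the induction hypothesis applies.

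The graph of $\Delta_G$ is thus definable in $(\N,+)$, and so it is semilinear \cite{GS}. A function of one variable with a semilinear graph is eventually affine, with rational slope, on each residue class of some modulus $D$. The slopes are non-negative because $\Delta_G\ge0$. Lemma~\ref{lem:gap} completes the proof.
\end{proof}

\noindent{\it Remark}: Boundedness is also decidable for the latencies $x!$ and $x^x$ considered in \cite{KBS}. Both satisfy $l(u)\ge u\,l(u-1)$. So with $u_1\ge u_2\ge\cdots$ and $\kappa_1\ne0$, the sum $\sum_i\kappa_il(u_i)$ has the sign of $\kappa_1$ whenever $u_1>u_2$ and $u_1>\sum_i|\kappa_i|$. Otherwise two terms merge, or all arguments lie in a fixed finite set. Hence $\Delta_G$ is again effectively definable in $(\N,+)$. Since $SC(S)=\Theta(N\,l(X(S)))$ and $X(S)\ge N/|R|$, the $PoA$ is bounded exactly when $\Delta_G(N)=0$ for all large $N$. This is a sentence of Presburger arithmetic, which is decidable.

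\section{Conclusions}

For exponential polynomials whose bases are powers of one integer, we have determined exactly when boundedness of the pure price of anarchy can be decided. A term such as $x2^x$, or a quadratic term next to an exponential one, lets identical players encode arbitrary Diophantine equations. The $PoA$ can then diverge arbitrarily slowly, and when it is bounded there is no computable bound on it.

Three questions remain. Our strategy families are general set systems, and we do not know whether undecidability persists when the strategies are all source--sink paths of a network. Our upper bounds concern pure equilibria and do not settle the problem for mixed ones. Finally, latencies such as $2^x+3^x$ lie outside our three classes, although Theorem~\ref{thm:sim} applies to them.

\begin{thebibliography}{99}
\small
\bibitem{Aland} S.~Aland, D.~Dumrauf, M.~Gairing, B.~Monien and F.~Schoppmann. Exact price of anarchy for polynomial congestion games. \emph{SIAM J. Comput.} 40, 2011.
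\bibitem{AAE} B.~Awerbuch, Y.~Azar and A.~Epstein. The price of routing unsplittable flow. \emph{STOC}, 2005.
\bibitem{CPM} R.~Chandan, D.~Paccagnan and J.~R. Marden. When smoothness is not enough: toward exact quantification and optimization of the price-of-anarchy. arXiv:1904.10915.
\bibitem{CK} G.~Christodoulou and E.~Koutsoupias. The price of anarchy of finite congestion games. \emph{STOC}, 2005.
\bibitem{CCMS} R.~Colini-Baldeschi, R.~Cominetti, P.~Mertikopoulos and M.~Scarsini. When is selfish routing bad? The price of anarchy in light and heavy traffic. arXiv:1703.00927.
\bibitem{CCS} R.~Colini-Baldeschi, R.~Cominetti and M.~Scarsini. On the price of anarchy of highly congested nonatomic network games. arXiv:1605.03081.
\bibitem{Den} J.~Denef. The Diophantine problem for polynomial rings of positive characteristic. \emph{Logic Colloquium '78}, North-Holland, 1979.
\bibitem{Feld} M.~Feldman, N.~Immorlica, B.~Lucier, T.~Roughgarden and V.~Syrgkanis. The price of anarchy in large games. arXiv:1503.04755.
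\bibitem{GS} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.} 16, 1966.
\bibitem{KBS} R.~Kannan, C.~Busch and P.~Spirakis. The price of anarchy is unbounded for congestion games with superpolynomial latency costs. arXiv:1308.4101.
\bibitem{Kar} T.~Karimov, F.~Luca, J.~Nieuwveld, J.~Ouaknine and J.~Worrell. On the decidability of Presburger arithmetic expanded with powers. arXiv:2407.05191.
\bibitem{Kos} N.~K. Kosovskii. On solutions of systems consisting both of word equations and of word length inequalities. \emph{Zap. Nauchn. Sem. LOMI} 40, 1974.
\bibitem{KP} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. \emph{STACS}, 1999.
\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{Poi} F.~Point. On the expansion $(\N,+,2^x)$ of Presburger arithmetic. Manuscript, University of Mons.
\bibitem{Rob} J.~Robinson. Definability and decision problems in arithmetic. \emph{J. Symbolic Logic} 14, 1949.
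\bibitem{Ros} R.~W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Int. J. Game Theory} 2, 1973.
\bibitem{Rou} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62, 2015.
\bibitem{Sem} A.~L. Semenov. Logical theories of one-place functions on the set of natural numbers. \emph{Math. USSR Izvestiya} 22, 1984.
\bibitem{Soa} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{UW} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. \emph{Log. Methods Comput. Sci.} 7, 2011.
\bibitem{WMCX} Z.~Wu, R.~H. M\"ohring, Y.~Chen and D.~Xu. Selfishness need not be bad. arXiv:1712.07464.
\bibitem{WMRX} Z.~Wu, R.~H. M\"ohring, C.~Ren and D.~Xu. A convergence analysis of the price of anarchy in atomic congestion games. arXiv:2007.14769.
\end{thebibliography}

\appendix
\section{Appendix}

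\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Every state with $N$ players has $N/|R|\le X(S)\le N\max_\tau w_\tau$. Its social cost lies between $X(S)\,l(X(S))$ and $\sum_r\mu_r$ times this number. Hence $SC(S)=\Theta(N^{d+1}\lambda^{X(S)})$, uniformly over states. It follows that $SC(S)/SC(S')=\Theta(\lambda^{X(S)-X(S')})$, and we take the maximum over pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Add a variable $\iota$ and the inequalities
\[
3\,l(\alpha)\le2\,l(\alpha+\iota)\le3\lambda\,l(\alpha).
\]
Let $\alpha\ge\alpha_0$. The first inequality excludes $\iota=0$. The second excludes $\iota\ge2$, by \eqref{eq:ratio} and $2(0.99\lambda)^2>3\lambda$. Both hold for $\iota=1$. We may therefore replace each constant term $t$ of an affine form by $t\iota$.

Next replace each multiple $tz_i$, including the multiples of $\iota$, by a sum of $t$ fresh variables. For each fresh variable $z'$ impose $l(\alpha+z')=l(\alpha+z_i)$, as two inequalities. All arguments now have the form $\alpha+z(I)$.

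Write the $j$-th inequality as $F_j\le F'_j$, where each side is a possibly empty sum of terms with positive coefficients. Adding $\sum_{i\ne j}F_i$ to both sides makes all the left sides equal. Let $A$ index the terms of this common left side, and let $B_j$ index the terms of the $j$-th right side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The operator $F(x)\mapsto F(x+1)-\eta F(x)$ sends $p(x)\theta^x$ to $(\theta p(x+1)-\eta p(x))\theta^x$. If $\eta\ne\theta$, it preserves the degree of $p$. If $\eta=\theta$, it lowers a positive degree by exactly one and sends a constant $p$ to zero. Applying such operators to $l$, we first remove all bases other than $\theta$. We then obtain functions $p(x)\theta^x$ with $p$ of each degree from $\deg p_\theta$ down to $0$. These span the required functions over $\mathbb Q$, and denominators can be cleared in each inequality.
\end{proof}

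\begin{proof}[Proof of Lemma~\ref{lem:re}]
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable relation over $\N$ is a projection of the set of solutions in $\N$ of a polynomial equation with integer coefficients. Linear relations in $z$ are expressible. It therefore suffices to express $z_0=\alpha$ and $z_3=z_1z_2$.

If $\deg p_1\ge2$, then Lemma~\ref{lem:shift} makes $x$ and $x^2$ available. The two relations are expressed by $(\alpha+z_0)-2\alpha=0$ and
\[
(\alpha+z_1+z_2)^2-(\alpha+z_1)^2-(\alpha+z_2)^2+\alpha^2=2(\alpha+z_3)-2\alpha .
\]

Otherwise $f(x)=x\theta^x$ and $g(x)=\theta^x$ are available for some $\theta\ge2$. Note that $f(y)=g(y+e)$ holds exactly when $y=\theta^e$. In the four steps below, all unknowns other than $\alpha$ are coordinates of $z$.

\emph{Step 1: the offset.} We claim that $z_0=\alpha$ if and only if there are $e,u,u'$ with
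\[
f(\alpha+u)=g(\alpha+u+e),\qquad f(\alpha+u')=g(\alpha+u'+e+1),\qquad z_0+u'=\theta(z_0+u).
\]
The first two equations say that $\alpha+u=\theta^e$ and $\alpha+u'=\theta^{e+1}$, and they can be solved for every large $e$. Given these, the third is equivalent to $(\theta-1)(z_0-\alpha)=0$. This proves the claim. From now on we can introduce an unknown $y\ge\alpha$ by writing $y=z_0+u$ with a fresh $u$. We can then evaluate $f$ and $g$ at $y+L(z)=\alpha+u+L(z)$.

\emph{Step 2: powers.} We have $t=\theta^x$ if and only if there are $y\ge\alpha$ and $e$ with
\[
f(y)=g(y+e),\qquad f(y+t)=g(y+t+e)+g(y+t+x).
\]
Indeed, these equations say that $y=\theta^e$ and $y+t=\theta^e+\theta^x$.

\emph{Step 3: divisibility.} Let $x,x'\ge1$. By Step 2 we can introduce $s=\theta^x-1$ and $t=\theta^{x'}-1$. For positive $i$ and $j$, the number $\theta^i-1$ divides $\theta^j-1$ exactly when $i\mid j$. Using this twice, $x\mid x'$ is equivalent to $(\theta^s-1)\mid(\theta^t-1)$. As $\theta^s-1$ is coprime to $\theta$, this is equivalent to the existence of $y\ge\alpha$ and $e$ with
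\[
y(\theta^s-1)=\theta^e(\theta^t-1).
\]
Multiply by $\theta^y$ and use $y\theta^{y+s}=f(y+s)-(\theta^x-1)g(y+s)$. The equation takes the admissible form
\[
f(y+s)-g(y+s+x)+g(y+s)-f(y)=g(y+e+t)-g(y+e).
\]

\emph{Step 4: squares.} Let $x>2\theta^2$. We claim that $t=x^2$ if and only if $t\ge5$ and, for some $e$,
\[
x\mid t,\qquad (x+1)\mid(t-1),\qquad (x+2)\mid(t-4),\qquad\theta^e\le x,\qquad t\le\theta^{2e+2}.
\]
If $t=x^2$, take $e=\lfloor\log_\theta x\rfloor$. Conversely, the divisibilities say that $t\equiv x^2$ modulo $\operatorname{lcm}(x,x+1,x+2)$. This modulus exceeds $x^3/2>\theta^2x^2$, while both $t$ and $x^2$ lie in $[1,\theta^2x^2]$. So $t=x^2$.

The square of an arbitrary $x\in\N$ differs from $(x+2\theta^2+1)^2$ by an affine function of $x$, so it is expressible too. Finally, $z_3=z_1z_2$ is equivalent to $2z_3=(z_1+z_2)^2-z_1^2-z_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
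The left side of \eqref{eq:count} is at most $\Lambda X(S)$, which proves the first claim.

For the second, form a batch of $\Lambda$ players as follows. Let $q$ players use $a$ and $q-c$ units of $\Omega_0$, let $n-q+c$ players use $q$ units of $\Omega_0$, and let $n$ players use $q$ units of $\Omega_1$. Each of $\Omega_0$ and $\Omega_1$ receives total demand $qn$. If the players take consecutive blocks of units in cyclic order, then every main resource has congestion $q$. Take $\lceil N/\Lambda\rceil$ batches and delete the surplus players.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $H$ be a sufficiently large multiple of $q$, and put $U=2vH$ and $Y=U+\alpha-1$. The state consists of the following players.
\begin{itemize}
\item There are $\alpha$ players with core $W$ and none with core $V$.
\item There are $U$ players whose cores contain both $a$ and $b$. For each $i$, the cards $K_{i,0}$ and $K_{i,2}$ are held by $z_i$ of them each, and the cards $K_{i,1}$ and $K_{i,3}$ by $H-z_i$ each.
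\item There are $\alpha-1$ players with regular cores containing $b$ but not $a$.
\item There are $N_0=((n-q)Y+cU)/q$ players using $q$ ordinary units of $\Omega_0$.
\item There are $N_1=(nY-(q-1)\alpha)/q$ players with regular cores of group $1$.
\end{itemize}
Both $N_0$ and $N_1$ are integers, because $q$ divides $n$, $U$ and $\alpha$. The total demand for ordinary units of $\Omega_0$ is
\[
(q-c-1)U+(q-1)(\alpha-1)+qN_0=(n-1)Y .
\]
Assigning these units in consecutive cyclic blocks gives each of them congestion $Y$.

For group $1$, form a list containing each unit of $T$ exactly $Y-\alpha$ times and each other unit of $\Omega_1$ exactly $Y$ times, with equal entries consecutive. Deal its $qN_1$ entries one at a time, cyclically, to the $N_1$ players. Since $N_1\ge Y$, no player receives a unit twice.

Now every unit has congestion $Y$, every tag has congestion $H$, and $C_a=Y+1$. We check the three kinds of deviation.

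\emph{A change of core, other than from $W$ to $V$.} Measure costs in multiples of $Ml(Y)$ and use \eqref{eq:ratio}. Giving up a main resource saves at most $10$ per unit of size; for $a$ the figure is at most $9.09\lambda/c<7$. Acquiring a main resource costs at least $11$ per unit of size; for a unit the figure is at least $8\cdot0.99\lambda>15$, and for $a$ it is at least $9(0.99\lambda)^2/(2\lambda-1)>11$.
\begin{itemize}
\item A player whose core is not $W$ acquires a positive size, and at least as much as it gives up. Its cost on main resources rises by at least $1$.
\item A player moving from $W$ to a regular core of group $0$ gives up a size $\omega\ge q-1$ and acquires size $\omega-c+1$. The rise is at least $11(\omega-c+1)-10\omega\ge q-1-11(c-1)\ge1$.
\item A player moving from $W$ to a regular core of group $1$ gives up $a$ and some number $j\ge0$ of units, and acquires $j+1$ units of $\Omega_1$. The rise is at least $9.9\lambda(j+1)-9.09\lambda-10j\ge1$.
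\end{itemize}
In each case the rise is at least $Ml(Y)$. This exceeds $m\,l(Y+1)$, which bounds the player's entire current cost on auxiliary resources.

\emph{A move from $W\cup A$ to $V\cup B_j$.} The player saves $9Ml(Y+1)$ on $a$ and pays exactly the same amount on $b$. Since $\beta=\alpha-1$ and $k'=0$, equation \eqref{eq:loads} shows that its auxiliary cost changes from the left side of the $j$-th inequality in \eqref{eq:normal} to the right side. So it does not gain.

\emph{A change of strategy that keeps the core.} No player has core $V$, so this is a change of card. At least one tag is exchanged, which costs at least $l(H+1)-l(H)$. The saving on $A\cup B$ is at most $m\,l(\alpha+\sum_iz_i)$, which does not depend on $H$. For large $H$ the player does not gain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Every core belongs to some strategy. After any deviation, the deviating player's auxiliary cost is at most $m\,l(X+1)$. By \eqref{eq:ratio} and the choice of $M$, this is less than $Ml(X-q)$. Hence, in the equilibrium $S$,
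\begin{equation}\label{eq:rule}
\text{no change of core saves $Ml(X-q)$ or more on the main resources.}
\end{equation}

Fix $i\in\{0,1\}$. Let $u_i$ be an ordinary unit of $\Omega_i$ with the largest congestion, and call that congestion $y_i$. Some player pays at least $8Ml(X)$. It could move to $q$ ordinary units of $\Omega_i$, a strategy with no auxiliary part, and pay at most $10Mq\,l(y_i+1)$. So $l(X)\le\frac54q\,l(y_i+1)$. If $y_i\le X-q$, then \eqref{eq:ratio} gives $l(X)\ge1.98^{\,q-1}l(y_i+1)$, which is impossible because $q\ge36$. Thus $y_i-1\ge X-q$.

Suppose that a unit $u\in\Omega_i$ has $C_u\le y_i-2$. Then some player uses $u_i$ but not $u$. Its core is regular, since $u_i$ is ordinary, and replacing $u_i$ by $u$ gives another regular core. The saving is at least
\[
8Ml(y_i)-10Ml(y_i-1)\ge Ml(y_i-1),
\]
contrary to \eqref{eq:rule}. So every unit of $\Omega_i$ has congestion at least $y_i-1$.

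Suppose that $C_a\le y_0-2$. Then some player uses $u_0$ but not $a$, and its core consists of $q$ units of $\Omega_0$. Replacing $c$ of them by $a$ saves at least $(8c-9)Ml(y_0-1)$, again contrary to \eqref{eq:rule}.

Every main resource therefore has congestion at least $X-q$. The left side of \eqref{eq:count} is then at least $\Lambda(X-q)$, which gives the bound on $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:force}]
A unit of $T$ has congestion at least $k+k'$. By Lemma~\ref{lem:balance},
\[
k'\le X-k<X-q\le C_b .
\]
So some player has a regular core $s$ that contains $b$. Let $u\in\Omega_0\setminus s$. If $C_u<C_b$, then replacing $b$ by $u$ saves at least $9Ml(C_b)-8Ml(C_b)\ge Ml(X-q)$, contrary to \eqref{eq:rule}. Hence $C_u\ge C_b$ for all $u\in\Omega_0\setminus s$.

The $n-1$ ordinary units of $\Omega_0$ appear only in regular cores of group $0$, and each such core contains at most $q$ of them. Since $X\ge2q$, the number of players with such cores is at least
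\[
\frac{(n-1)(X-q)}{q}\ge\frac{(4q^2-1)X}{2q}>(q+1)X .
\]
At most $(q+1)X$ players use a resource of $s\cup\{a\}$. So some player's core consists of $q$ units of $\Omega_0\setminus s$, each with congestion at least $C_b$.

Suppose that $C_a\le C_b$. Since $8c=16\lambda-8\ge12\lambda$, replacing $c$ of these units by $a$ saves this player at least
\[
8cMl(C_b)-9Ml(C_b+1)\ge(12-9.09)\lambda Ml(C_b)\ge Ml(X-q).
\]
This contradicts \eqref{eq:rule}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
By Lemma~\ref{lem:force} and \eqref{eq:loads}, we have $\beta+1\le\alpha$. Take a player with strategy $W\cup A$, and consider its deviation to $V\cup B_j$. Its cost on main resources changes by $9M\big(l(C_b+1)-l(C_a)\big)\le0$. As $S$ is an equilibrium, the deviation cannot lower its auxiliary cost. The sets $A$ and $B_j$ are disjoint, so \eqref{eq:loads} gives
\[
\sum_{r\in A}\mu_r\,l\big(\alpha+z(I_r)\big)\ \le\ \sum_{r\in B_j}\mu_r\,l(C_r+1)\ \le\ \sum_{r\in B_j}\mu_r\,l\big(\alpha+z(I_r)\big).
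\]
This holds for every $j$, which is \eqref{eq:normal}.
\end{proof}

\end{document}
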